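\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\TaQ}{TaQ}

\begin{document}
\begin{frontmatter}

\title{Positive semidefinite interval of a matrix pencil in matrix multiplication time,
with applications for the generalized trust region subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the arithmetic complexity of the set $I_{\succeq}(A,B)$ of real $\mu$ with
$A+\mu B\succeq0$. For arbitrary real symmetric $n\times n$ matrices, a deterministic algorithm
decides whether this set is empty, a point or an interval, and describes it exactly, with
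$n^{\omega+o(1)}$ rational operations and comparisons. Here $\omega$ is the exponent of matrix
multiplication. No eigenvalue problem is solved, and the cost involves no condition number.
The exponent is optimal. With randomization, the same exponent holds for symmetric matrix
polynomials of any fixed degree. As an application, boundedness and attainment of the generalized
trust region subproblem (GTRS) are decided deterministically at this cost, and a zero-error
randomized algorithm finds an exact minimizer whenever there is one, including all hard cases.
\end{abstract}

\begin{keyword}
Positive semidefinite interval \sep Matrix pencil \sep Matrix polynomial \sep
Generalized trust region subproblem \sep Exact algorithm
\MSC[2020] 15A22 \sep 68Q17 \sep 68W30 \sep 90C20 \sep 90C26
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $A$ and $B$ belong to $\mathcal S^n$, the real symmetric matrices of order $n$. Our subject is
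\[
I_{\succeq}(A,B)=\{\mu\in\R: A+\mu B\succeq0\},
\]
together with its use in the generalized trust region subproblem (GTRS)
\begin{equation}\label{gtrs}
\begin{array}{lll}
\lambda^*=&\inf & f(x)=x^TAx+2a^Tx\\
&{\rm s.t.} & g(x)=x^TBx+2b^Tx+c\le0,
\end{array}
\end{equation}
with $a,b\in\R^n$ and $c\in\R$. The set $I_{\succ}(A,B)$ is defined likewise by $A+\mu B\succ0$.
The two problems are linked by the optimality conditions of Mor\'e \cite{More}, which place the
Lagrange multiplier of \eqref{gtrs} in $I_{\succeq}(A,B)\cap[0,\infty)$.

Our starting point is the paper of Nguyen and Nguyen \cite{NN}. Following work on special cases
\cite{Caron,More,Hsia,Adachi}, they obtain $I_{\succeq}(A,B)$ for every pair from a generalized
eigenvalue problem of order $n$. When $A,B$ are simultaneously diagonalizable via congruence (SDC),
they inspect $B$ on each eigenspace. Otherwise the set has at most one point, and they test the real
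eigenvalues as candidates. By results of Kova\v{c}-Striko and Veseli\'c \cite{KV} and Liang, Li and
Bai \cite{LLB}, the set, \emph{if it is nonempty}, lies between two consecutive eigenvalues whose
position is given by the inertia of $B$. So a single test suffices. A recent procedure of Wang, Sheu
and Nguyen \cite{WSN} also works with the roots of a polynomial, and Jiang, Li and Wu \cite{JLW}
treat the general GTRS through a canonical form of the pair.

These methods need exact eigenvalues, which may have degree $n$ over the field of the data.
Rounding them is not harmless, since an arbitrarily small perturbation can make a one-point set empty.
Iterative methods such as \cite{GHT,JL} have a cost that depends on how close the pair is to
degeneracy. Exact algorithms for linear matrix inequalities \cite{PK,HNS} are polynomial when the
number of variables is fixed. For a pencil, the best bound we can extract from the literature is
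$n^{\omega+1+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication. One
interpolates $\det(tI_n+A+\mu B)$ from $n+1$ characteristic polynomials and applies sign
determination \cite{BKR,Perrucci} to its coefficients. Carrying out the single test above in the field
generated by the eigenvalue likewise costs an extra factor $n$.

In this paper we remove that factor and show that the exponent cannot be lowered further. Let
$K\subseteq\R$ be the field generated by the data. An \emph{operation} is an addition, subtraction,
multiplication, division or sign test in $K$. We fix any $\gamma$ with $\omega<\gamma\le3$, and
$\Ot$ hides logarithmic factors. (It is known that $\omega<2.372$, and the preprint \cite{OpenAI}
announces $\omega\le9/4$.) Our results are as follows.
\begin{enumerate}
\item For every pair $A,B$, the set $I_{\succeq}(A,B)$ is determined exactly and deterministically
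with $\Ot(n^\gamma)$ operations (Theorem \ref{main}).
\item Deciding whether it is empty requires $\Omega(n^\omega)$ operations, even with randomization
(Theorem \ref{lower}).
\item For a symmetric matrix polynomial $P$ of degree $d$, a randomized algorithm describes
$\{\mu:P(\mu)\succeq0\}$ by at most $2n$ scalar inequalities and counts its components with
$\Ot(n^\gamma d+n^2d^2)$ operations (Theorem \ref{poly}). For pencils with $\tau$-bit integer entries
this leads to a bound of $\Ot(n^{\gamma+1}\tau)$ bit operations (Corollary \ref{bit}).
\item The GTRS is solved exactly with $\Ot(n^\gamma)$ operations, under no assumption on the data.
Randomness is used only to identify the minimizer, and never causes an error (Theorem \ref{app}).
\end{enumerate}
The main observation is that two scalar functions of the form $\tr\big(Z(A+\mu B)^{-1}\big)$, together
with a few inertia computations over $K$, can replace the eigenspaces used in \cite{NN}. The order of
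the resulting signs along the real line is then checked by a rank sum, as in the
Wilcoxon--Mann--Whitney statistic, without separating the eigenvalues.

\section{Computing the positive semidefinite interval $I_{\succeq}(A,B)$}\label{sec2}
We first collect the tools. For polynomials $q$ and $h\ne0$, the \emph{Tarski query} is
\[
\TaQ(q,h)=\sum_{\xi\in\R,\ h(\xi)=0}\sign q(\xi).
\]
The signature $\sig W$ of a symmetric matrix is the number of its positive eigenvalues minus the
number of its negative ones.

\begin{lem}[\cite{BCS,Stor,GG,LR}]\label{tools}
The following can be computed deterministically.
\begin{enumerate}
\item[(i)] For a matrix of order $n$, with $\Ot(n^\gamma)$ operations: a maximal set of independent
columns, a kernel basis, solutions of linear systems with $n$ right-hand sides, and the Frobenius
normal form together with a similarity transformation.
\item[(ii)] For polynomials of degree at most $N$, with $\Ot(N)$ operations: products, divisions with
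remainder, greatest common divisors, squarefree decompositions and Tarski queries.
\end{enumerate}
\end{lem}

We shall use some standard consequences.

\begin{lem}\label{conseq}
Let $M,Z\in K^{n\times n}$ and $y\in K^n$. Each of the following costs $\Ot(n^\gamma)$ operations:
\begin{enumerate}
\item[(i)] the minimal and characteristic polynomials of $M$ and, if its spectrum is real, the numbers
of its positive and negative eigenvalues;
\item[(ii)] the matrix $q(M)$ for $\deg q=O(n)$, and all of $M^jy$ and $\tr(M^jZ)$ for $0\le j<n$;
\item[(iii)] a vector $v\in K^n$ with $v^TMv<0$, if $M$ is symmetric and $M\not\succeq0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Use the Frobenius form and Descartes' rule, which is exact when all roots are real.

(ii) We may assume that $M$ is in Frobenius form. A companion block $C$ of order $m$ represents
multiplication by $\mu$ modulo a polynomial $e$, and is applied to a vector in $O(m)$ operations.
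This gives the vectors $M^jy$ and the columns $\mu^iq\bmod e$ of $q(C)$. Let $Z'$ be the matching
diagonal block of $Z$, and let $H$ be the product of $Z'$ with the matrix whose columns are
$\mu^l\bmod e$, $0\le l\le2m-2$. With indices starting at zero, $\tr(C^jZ')=\sum_iH_{i,i+j}$ for
$j<m$. The later traces follow from the linear recurrence defined by $e$, in $O(mn)$ operations.

(iii) Passing to a nonsingular principal submatrix of order $\rank M$, we may assume that $M$ is
nonsingular. Find by bisection the first leading principal submatrix that is not positive definite.
Its last Schur complement provides $v\ne0$ with $v^TMv\le0$. If equality holds, put $w=Mv\neq0$. Then
$(w+tv)^TM(w+tv)=w^TMw+2t\,w^Tw$, and we choose $t$ to make this $-1$.
\end{proof}

A singular $B$ is handled by a Schur complement, with no need to know whether the pair is SDC.

\begin{lem}\label{deflate}
With $\Ot(n^\gamma)$ operations one either finds that $I_{\succeq}(A,B)=\emptyset$, or computes a
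nonsingular $U$ over $K$ such that
\begin{equation}\label{defl}
U^T(A+\mu B)U=\diag(\bar A+\mu\bar B,\ A_0),\qquad \bar B\ \text{nonsingular},\quad A_0\succeq0.
\end{equation}
\end{lem}
\begin{proof}
In a basis ending with a basis of $\ker B$, the pencil is
$\left(\begin{smallmatrix}A_{11}+\mu\bar B&A_{12}\\A_{12}^T&A_0\end{smallmatrix}\right)$ with
$\bar B$ nonsingular. It can be positive semidefinite only if $A_0\succeq0$ and $A_0X=A_{12}^T$ has a
solution. In that case apply the congruence
$\left(\begin{smallmatrix}I&0\\-X&I\end{smallmatrix}\right)$.
\end{proof}

Suppose that \eqref{defl} holds and $r=\rank B\ge1$, so that
$I_{\succeq}(A,B)=I_{\succeq}(\bar A,\bar B)$. Put $M=-\bar B^{-1}\bar A$. Let $\chi$ and $h$ be the
characteristic and minimal polynomials of $M$, and let $p$ be the number of positive eigenvalues of $B$.

If $h$ has only simple real roots $\xi_1<\dots<\xi_k$, we have the block decomposition of \cite{NN}.
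Indeed, $\bar BM$ is symmetric, so the eigenspaces of $M$ are $\bar B$-orthogonal. Collecting their
bases in $V=(V_1,\dots,V_k)$ gives
\begin{equation}\label{blocks}
V^T(\bar A+\mu\bar B)V=\diag\big((\mu-\xi_1)B_1,\dots,(\mu-\xi_k)B_k\big),
\end{equation}
where $B_i=V_i^T\bar BV_i$ is nonsingular of order $m_i$. Therefore
\begin{equation}\label{rule}
\mu\in I_{\succeq}(A,B)\iff B_i\succ0\ \text{whenever }\xi_i<\mu,\ \text{and }
B_i\prec0\ \text{whenever }\xi_i>\mu.
\end{equation}
In particular, an indefinite $B_i$ forces $I_{\succeq}(A,B)\subseteq\{\xi_i\}$. The matrices $V_i$ and
$B_i$ appear only in proofs and are never computed. The next lemma is known. We include a short proof.

\begin{lem}[\cite{KV,LLB}]\label{structure}
Let $\bar\mu\in I_{\succeq}(A,B)$. Then all roots $\mu_1\le\dots\le\mu_r$ of $\chi$ are real,
$\gcd(h,h')$ is $1$ or $\mu-\bar\mu$, and
\begin{equation}\label{formula}
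I_{\succeq}(A,B)=[\mu_p,\mu_{p+1}]\cap\R,\qquad\text{where }\mu_0=-\infty,\ \mu_{r+1}=+\infty.
\end{equation}
\end{lem}
\begin{proof}
Write $\bar A+\bar\mu\bar B=LL^T$ with $L$ square, and put $N=\bar\mu I_r-M=\bar B^{-1}LL^T$. The
minimal polynomial $e$ of the symmetric matrix $S=L^T\bar B^{-1}L$ has simple real roots, and
$Ne(N)=\bar B^{-1}Le(S)L^T=0$. So $h$ divides $(\bar\mu-\mu)e(\bar\mu-\mu)$, which proves the first
two claims.

If $h$ is squarefree, attach to the $m_i$ copies of $\xi_i$ the signs of the eigenvalues of $B_i$.
There are $p$ plus signs in all. By \eqref{blocks}, $\mu\in I_{\succeq}(A,B)$ exactly when the roots
with a plus sign are at most $\mu$ and the others are at least $\mu$. This gives \eqref{formula}.
If $h$ is not squarefree, then $\bar B$ is indefinite and $0<p<r$. Replace $\bar A$ by
$\bar A+\varepsilon I_r$. Now $L$ is invertible and $N$ is similar to $S$, so \eqref{formula} holds for
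the perturbed pair. Letting $\varepsilon\downarrow0$ shows that $\mu_p\le\bar\mu\le\mu_{p+1}$ and that
$\mu_p,\mu_{p+1}$ lie in the convex set $I_{\succeq}(A,B)$.
\end{proof}

Thus $\chi$ and $p$ describe the set once it is known to be nonempty, and the real task is to decide
this. Let $h$ have only simple real roots $\xi_1<\dots<\xi_k$. We call a polynomial $u$ coprime to $h$
\emph{sorted} if $\sign u(\xi_1)\ge\dots\ge\sign u(\xi_k)$.

\begin{lem}\label{sorted}
If $\deg u=O(k)$, then $\Ot(k^2)$ operations decide whether $u$ is sorted.
\end{lem}
\begin{proof}
Put $\epsilon_i=\sign u(\xi_i)$ and $T=\sum_i(k-i)\epsilon_i$. The number of plus signs is known from
$\TaQ(u,h)$. Among sequences with that many plus signs, $T$ is maximal for the nonincreasing one and
for no other. So it suffices to compute $T$.

Form $S_0=h$, $S_1=h'u\bmod h$ and $S_{j+1}=-(S_{j-1}\bmod S_j)$. This takes $O(k^2)$ operations and
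ends with a nonzero constant $S_l$, $l\le k$. Let
$\sigma(\mu)=\sum_{j=1}^l\sign\big(S_{j-1}(\mu)S_j(\mu)\big)$. At a root of $S_j$ with $0<j<l$ we
have $S_{j-1}=-S_{j+1}\ne0$, so the two terms containing $S_j$ cancel at and near that root. Across
$\xi_i$ the first term changes from $-\epsilon_i$ to $\epsilon_i$. Hence
\[
\sigma(\mu)-\sigma(-\infty)=2\sum_{\xi_i<\mu}\epsilon_i\qquad\text{whenever }h(\mu)\ne0.
\]
The derivative $h'$ has exactly one root in each gap $(\xi_i,\xi_{i+1})$ and no others. Summing over
these roots gives
\[
2T=\sum_{j=1}^l\TaQ(S_{j-1}S_j,h')-(k-1)\sigma(-\infty).
\]
Each query costs $\Ot(k)$, and $\sigma(-\infty)$ is read from the leading terms.
\end{proof}

We next produce the polynomials to which this test is applied. Under \eqref{blocks}, put
$R_i=V_iB_i^{-1}V_i^T$. This matrix has as many positive and as many negative eigenvalues as $B_i$.
For large $\mu$,
\begin{equation}\label{resolvent}
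(\bar A+\mu\bar B)^{-1}=\sum_{i=1}^k\frac{R_i}{\mu-\xi_i}=\sum_{j\ge0}\mu^{-j-1}M^j\bar B^{-1}.
\end{equation}
For $Z\in K^{r\times r}$, the function $v_Z=h\cdot\tr\big(Z(\bar A+\mu\bar B)^{-1}\big)$ is therefore
a polynomial. It is the polynomial part of $h(\mu)\sum_{j<k}\mu^{-j-1}\tr(M^j\bar B^{-1}Z)$, and
$v_Z(\xi_i)=h'(\xi_i)\tr(ZR_i)$. So $u_Z=h'v_Z$ satisfies
\begin{equation}\label{uZ}
\sign u_Z(\xi_i)=\sign\tr(ZR_i),\qquad i=1,\dots,k.
\end{equation}
Also, for a polynomial $q$ of degree $O(n)$, we have the symmetric matrix
\begin{equation}\label{Wq}
W_q:=q(M)\bar B^{-1}=\sum_iq(\xi_i)R_i=V\diag\big(q(\xi_i)B_i^{-1}\big)V^T.
\end{equation}
By Lemma \ref{conseq}, both $u_Z$ and $W_q$ cost $\Ot(n^\gamma)$ operations. Finally, for squarefree
$h$ and any $q$, put
\begin{equation}\label{sharp}
q^\sharp=q+\big(h/\gcd(h,q)\big)^2.
\end{equation}
At a real root of $h$, this equals $q$ if $q$ does not vanish there, and is positive otherwise.

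\begin{thm}\label{main}
There is a deterministic algorithm which, for arbitrary $A,B\in\mathcal S^n$, uses $\Ot(n^\gamma)$
operations and ends with one of the following correct conclusions.
\begin{enumerate}
\item[(i)] $I_{\succeq}(A,B)=\emptyset$, or $I_{\succeq}(A,B)=\R$. The algorithm says which.
\item[(ii)] $I_{\succeq}(A,B)=\{\bar\mu\}$ with $\bar\mu\in K$. The number $\bar\mu$ is returned.
\item[(iii)] \eqref{blocks} holds and $I_{\succeq}(A,B)=\{\xi_t\}$ with $B_t$ indefinite. A polynomial
$\theta$ is returned that is negative at $\xi_t$ and positive at the other roots of $h$.
\item[(iv)] \eqref{blocks} holds, every $B_i$ is definite, and $I_{\succeq}(A,B)$ has a nonempty
interior, on which $\bar A+\mu\bar B\succ0$.
\end{enumerate}
In (ii)--(iv) it also returns $\chi$ and $p$, which give the set by \eqref{formula}. At the same cost
it decides whether $I_{\succ}(A,B)$ is empty.
\end{thm}
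\begin{proof}
If $B=0$, the inertia of $A$ settles everything. Otherwise apply Lemma \ref{deflate} and compute
$\chi$, $h$ and $p$. We go through four cases in turn.

{\bf Case 1} {\em $h$ has a repeated or a nonreal root.} We use Lemma \ref{structure}. If
$\gcd(h,h')$ is linear, its root lies in $K$ and is the only candidate, and one inertia computation
gives (i) or (ii). If the gcd has higher degree, the set is empty. If the gcd is $1$ and
$\TaQ(1,h)<\deg h$, the set is empty as well.

From now on \eqref{blocks} holds. Put $u=u_{I_r}$, so that $u(\xi_i)$ has the sign of $\tr R_i$.
Whenever $B_i$ is definite, we have $u(\xi_i)B_i\succ0$.

{\bf Case 2} {\em $\gcd(h,u)\ne1$.} Each common root belongs to an indefinite block. If there are two
of them, the set is empty by \eqref{rule}. Otherwise the gcd is linear, and we test its root as in
Case 1.

{\bf Case 3} {\em $W_u\succ0$.} By \eqref{Wq}, $u(\xi_i)B_i\succ0$ for every $i$. By \eqref{rule},
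the set is empty if $u$ is not sorted. If $u$ is sorted with $t$ plus signs, the set is the closure of
$(\xi_t,\xi_{t+1})$, where $\xi_0=-\infty$ and $\xi_{k+1}=+\infty$, and (iv) holds.
Lemma \ref{sorted} tells us which happens.

{\bf Case 4} {\em $\gcd(h,u)=1$ and $W_u\not\succ0$.} Now $W_u$ is nonsingular, so
Lemma \ref{conseq} provides $y\in K^r$ with
\[
0>y^TW_uy=\sum_iu(\xi_i)\,y^TR_iy.
\]
Let $\theta=(u\,u_{yy^T})^\sharp$. It vanishes at no root of $h$. By \eqref{uZ}, $\theta(\xi_i)<0$
exactly when $\tr R_i$ and $y^TR_iy$ have strictly opposite signs. This happens for at least one $i$,
and every such $B_i$ is indefinite. The number of such $i$ is $(k-\TaQ(\theta,h))/2$. If it exceeds
one, the set is empty.

Otherwise call the index $t$. Then $I_{\succeq}(A,B)\subseteq\{\xi_t\}$, and by \eqref{rule} equality
holds if and only if
\begin{enumerate}
\item[(a)] $u(\xi_i)B_i\succ0$ for all $i\ne t$, and
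\item[(b)] $u(\xi_i)>0$ for $i<t$ and $u(\xi_i)<0$ for $i>t$.
\end{enumerate}
By \eqref{Wq},
\[
\sig W_u+\sig W_{u\theta}=2\sum_{i\ne t}\sig\big(u(\xi_i)B_i\big).
\]
So (a) holds exactly when the left side equals $2(r-m_t)$, which is twice the number of positive
eigenvalues of $\theta(M)$. The sign sequences of $u$ and $u\theta$ on the roots of $h$ differ at
position $t$ only. Hence (b) holds exactly when both $u$ and $u\theta$ are sorted.
Lemmas \ref{conseq} and \ref{sorted} perform these tests and give (i) or (iii).

We have called the preceding lemmas a bounded number of times, which proves the cost bound. Finally,
$I_{\succ}(A,B)$ is open. For $B\ne0$ it is therefore nonempty exactly when (iv) holds and $A_0$ is
positive definite or absent.
\end{proof}

The proof also sharpens the treatment of pairs that are not SDC in \cite{NN}: no search among the
eigenvalues is needed.

\begin{cor}\label{rational}
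If $A,B$ are not SDC and $I_{\succeq}(A,B)\ne\emptyset$, then $\gcd(h,h')$ is linear and its root is
the only point of $I_{\succeq}(A,B)$. In particular, this point lies in $K$.
\end{cor}
\begin{proof}
If $h$ were squarefree, diagonalizing $A_0$ and the $B_i$ in \eqref{defl} and \eqref{blocks} would
show that $A,B$ are SDC. Now use Lemma \ref{structure}.
\end{proof}

In the rest of this section we show that the exponent in Theorem \ref{main} is optimal. For fixed $n$,
an algorithm is an algebraic computation tree \cite{BCS}, in which we allow arbitrary real constants.
A randomized algorithm is a distribution on finitely many trees that errs with probability less than
$1/2$ on each input. Lower bounds of this kind go back to B\"urgisser, Karpinski and Lickteig
\cite{BKL}. Our proof adapts to symmetric matrices the degeneration that Andrews \cite{Andrews} uses
for determinantal ideals. We need two facts from \cite{BCS}. If a polynomial is computed with $l$
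nonscalar multiplications, then all its partial derivatives are computed with $3l$ (Baur--Strassen).
If multiplication of $s\times s$ matrices is a limit of bilinear maps of rank at most $l$, then
$s^\omega\le l$ (Bini, Alder).

\begin{thm}\label{lower}
Let $B=\diag(1,\dots,1,-1)$. Every deterministic or randomized algorithm that decides, for all
$A\in\mathcal S^n$, whether $I_{\succeq}(A,B)$ is empty needs $\Omega(n^\omega)$ operations in the
worst case.
\end{thm}
\begin{proof}
Let $m=n-1$ and $A=\diag(X,0)$ with $X\in\mathcal S^m$. Then $I_{\succeq}(A,B)\ne\emptyset$ if and
only if $X\succeq0$. Suppose that this is decided with $T$ operations. Keeping numerators and
denominators apart, each test asks for the sign of a polynomial in $X$ that is computable with at most
$3T+1$ multiplications and no division.

Some nonzero test polynomial $F$ vanishes on all singular positive semidefinite matrices. Otherwise,
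for a generic $Y\in\R^{m\times(m-1)}$, none of the finitely many nonzero test polynomials would vanish
at $YY^T$. Every tree would then treat $YY^T$ and $YY^T-\varepsilon I_m$ alike for small
$\varepsilon>0$, although the correct answers differ.

For $L$ unit lower triangular and $D=\diag(\delta_1,\dots,\delta_m)$, write
$F(LDL^T)=\sum_\alpha c_\alpha(L)\delta^\alpha$, keeping only the nonzero $c_\alpha$. The sum is not
empty, and it vanishes identically when any $\delta_j$ is set to zero. So all exponents satisfy
$\alpha_j\ge1$. Choose integers $w_1<\dots<w_m$ for which the numbers $w\cdot\alpha$ are distinct. Let
$\alpha$ now be the minimizing exponent, and fix $L_0$ with $c_\alpha(L_0)\ne0$. With
$E=\diag(\varepsilon^{w_j})$, put
\[
F_\varepsilon(X)=\varepsilon^{-2w\cdot\alpha}\,F(L_0EXEL_0^T)/c_\alpha(L_0).
\]
If $X=LDL^T\succ0$, then $L_0EXEL_0^T$ has diagonal factor $E^2D$ and triangular factor
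$L_0ELE^{-1}$, which tends to $L_0$ as $\varepsilon\to0$. Hence
\[
F_\varepsilon(X)\longrightarrow\Phi(X):=\delta^\alpha=\prod_{j=1}^m(\Delta_j/\Delta_{j-1})^{\alpha_j},
\]
where $\Delta_j$ are the leading principal minors of $X$ and $\Delta_0=1$. The $F_\varepsilon$ have
bounded degree and converge on an open set, so they converge coefficientwise.

Let $s=\lfloor m/3\rfloor$, and substitute $X=I_m+Y$, where $Y$ is the matrix
\[
\begin{pmatrix}0&P&R^T\\P^T&0&Q\\R&Q^T&0\end{pmatrix}
\]
with $s\times s$ blocks, padded by zeros. If $Y_j$ is its leading submatrix of order $j$, then
$\log\Delta_j=-\frac12\tr Y_j^2+\frac13\tr Y_j^3-\cdots$. There is no linear term, so $\Phi$ and
$\log\Phi$ have the same cubic part, namely
\[
\tfrac13\sum_j\alpha_j(\tr Y_j^3-\tr Y_{j-1}^3)=2\sum_{i,j,l}\alpha_{2s+l}P_{ij}Q_{jl}R_{li}.
\]
The derivatives of $F_\varepsilon(I_m+Y)$ with respect to the $R_{li}$ need at most $3(3T+1)$
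nonscalar multiplications. By induction along the computation, their quadratic parts are linear
combinations of the products of the linear parts of the factors in these multiplications. Keeping
only the terms bilinear in $P$ and $Q$ gives a bilinear map of rank at most $6(3T+1)$. As
$\varepsilon\to0$ it tends to $(P,Q)\mapsto\big(2\alpha_{2s+l}(PQ)_{il}\big)_{i,l}$, which is matrix
multiplication up to nonzero scalings. Thus $s^\omega\le6(3T+1)$.
\end{proof}

\section{Extension to matrix polynomials}\label{sec3}
In this section $P(\mu)$ is a symmetric $n\times n$ matrix polynomial over $K$ of degree at most $d$,
where $d\ge1$. It may be singular. The set $I_{\succeq}(P)=\{\mu\in\R:P(\mu)\succeq0\}$ can now have
several components, some of them isolated points. We begin with a result on polynomial kernel bases.

\begin{lem}[{\cite{ZLS}; see \cite[Theorems 2.1, 2.5 and Section 3.2]{LNZ}}]\label{kernel}
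Let $F,F'$ be polynomial matrices over a field, with $m$ columns and between $m/3$ and $m$ rows.
Suppose that their column degrees are bounded by a vector in $\mathbb N^m$ with sum at most $N$, where
$N\ge m$. Then a basis $Y$ of the right kernel of $F$, and the product $F'Y$, can be computed with
$\Ot(m^{\gamma-1}N)$ operations. The column degrees of $F'Y$ are bounded by a vector that does not
depend on $F'$ and has sum at most $N$.
\end{lem}

The next lemma obtains all leading principal minors at about the price of one determinant. Its
recursion is modelled on the inversion algorithm of Jeannerod and Villard \cite{JV}.

\begin{lem}\label{minors}
With $\Ot(n^\gamma d)$ operations one either computes all leading principal minors $D_1,\dots,D_n$ of
$P$, or finds that one of them is the zero polynomial.
\end{lem}
\begin{proof}
For polynomial matrices $U,V$ of order $m$, let $E_j$ consist of the first $j$ rows of $U$ followed by
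the last $m-j$ rows of $V$. Assuming that $E_0,\dots,E_m$ are nonsingular, we compute all ratios
$\det E_j/\det E_{j-1}$. For $m=1$ the only ratio is $U/V$.

For $m>1$, split $U$ into its first $m_1=\lfloor m/2\rfloor$ rows $U_1$ and the remaining rows $U_2$,
and split $V$ likewise. Let $Y$ be a kernel basis of $V_2$, and complete it to a nonsingular matrix
$(Y,Y')$ over $K(\mu)$. For $j\le m_1$, the matrix $E_j(Y,Y')$ is block triangular. Its diagonal blocks
are $V_2Y'$ and the matrix $E'_j$ built from the pair $(U_1Y,V_1Y)$. So $\det E_j=\kappa\det E'_j$
with $\kappa\ne0$ independent of $j$, and the first $m_1$ ratios are those of this smaller pair. In
the same way, the remaining ratios are those of $(U_2\tilde Y,V_2\tilde Y)$, where $\tilde Y$ is a
kernel basis of $U_1$. The same identities show that if some $E_j$ is singular, the recursion meets a
kernel of excessive dimension or a zero entry at order one.

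Start with $(U,V)=(P,I_n)$, for which $\det E_j=D_j$. By Lemma \ref{kernel}, every pair in the
recursion has column degree bounds with sum at most $nd$, and a pair of order $m$ costs
$\Ot(m^{\gamma-1}nd)$. The orders on one level sum to at most $n$, so each of the $O(\log n)$ levels
costs $\Ot(n^\gamma d)$. The ratios have numerators and denominators of degree at most $nd$, so the
$D_j$ follow successively with $\Ot(n^2d)$ operations.
\end{proof}

Sign determination \cite{BKR,Perrucci} for $l$ polynomials at $N$ roots uses up to about $lN$ Tarski
queries. We need only one sign condition, and then random parities, as in Valiant and Vazirani
\cite{VV}, reduce the number of queries to $O(N)$.

\begin{lem}\label{hash}
Let $H,q_1,\dots,q_l$ have degree at most $N$, with $H$ squarefree. Let $\Gamma$ be the set of real
roots of $H$ at which all $q_j\ge0$, and let $m=\lceil\log_2N\rceil+4$. With $\Ot(lN)$ operations one
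can draw polynomials $Q_1,\dots,Q_m$ of degree less than $N$, nonzero at the real roots of $H$, such
that
\[
\Gamma'=\{\xi\in\R:H(\xi)=0,\ Q_1(\xi)>0,\dots,Q_m(\xi)>0\}
\]
always contains $\Gamma$, and equals $\Gamma$ with probability at least $15/16$. For any $q$ of degree
$O(N)$, the sum $\sum_{\xi\in\Gamma'}\sign q(\xi)$, and in particular $|\Gamma'|$, costs $\Ot(N^2)$
operations.
\end{lem}
\begin{proof}
Define $q_j^\sharp$ by \eqref{sharp} with $H$ in place of $h$. Let the $Q_i$ be the products modulo
$H$ of independent, uniformly random subsets of $q_1^\sharp,\dots,q_l^\sharp$. They are positive on
$\Gamma$. At any other real root some $q_j^\sharp$ is negative, so the signs of the $Q_i$ there are
independent and uniform. That root belongs to $\Gamma'$ with probability $2^{-m}\le1/(16N)$. Finally,
expanding $\prod_i(1+\sign Q_i)/2$ gives
\begin{equation}\label{count}
\sum_{\xi\in\Gamma'}\sign q(\xi)=2^{-m}\sum_{J\subseteq\{1,\dots,m\}}\TaQ\Big(q\prod_{i\in J}Q_i,\ H\Big),
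\end{equation}
a sum of $O(N)$ queries.
\end{proof}

\begin{thm}\label{poly}
There is a randomized algorithm with the following properties.
\begin{enumerate}
\item[(i)] With $\Ot(n^\gamma d)$ operations it reports failure or returns at most $2n$ polynomials
$q_j$ of degree at most $nd$ that are nonnegative on $I_{\succeq}(P)$. With probability at least $7/8$
it returns them and
\[
I_{\succeq}(P)=\{\mu\in\R:q_j(\mu)\ge0\ \text{for all }j\}.
\]
\item[(ii)] With $\Ot(n^2d^2)$ further operations it finds the number of connected components of
$I_{\succeq}(P)$, isolated points included. In particular it decides emptiness. The overall
probability of error or failure is at most $1/4$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Compute the rank $r$ of $P$ over $K(\mu)$ by Lemma \ref{kernel}. The case $r=0$ is trivial. Let
$S$ be the least power of two with $S\ge48n^4d$. Draw two $n\times r$ matrices $G,\hat G$ with
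independent entries uniform in $\{1,\dots,S\}$. The $q_j$ are the leading principal minors
$D_1,\dots,D_r$ of $G^TPG$ and $\hat D_1,\dots,\hat D_r$ of $\hat G^TP\hat G$. We compute them by
Lemma \ref{minors}, and report failure if one is zero. They are clearly nonnegative on
$I_{\succeq}(P)$.

Fix $\xi\in\R$ and let $\rho=\rank P(\xi)\le r$. For $j\le\rho$, the value $D_j(\xi)$ is a polynomial
of degree $2j$ in the entries of $G$. It is not the zero polynomial, as one sees by taking eigenvectors
of $P(\xi)$ as columns. By the Schwartz--Zippel lemma, $D_1(\xi),\dots,D_\rho(\xi)$ are all nonzero
with probability at least $1-2n^2/S$. If so, and if $P(\xi)\not\succeq0$, one of them is negative.
For otherwise $P(\xi)$ would have $\rho$ positive eigenvalues.

Apply this to $G$ and $\hat G$ at one point where $\rho=r$. It shows that failure has probability at
most $4n^2/S$. Now fix a $G$ with nonzero minors, and consider a point $\xi\notin I_{\succeq}(P)$ at
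which all $D_j\ge0$. Since $\rank P(\xi)\le r$, the $D_j(\xi)$ cannot all be positive. So $\xi$ is one
of the at most $n^2d$ roots of $D_1\cdots D_r$. Each of these points is excluded by some $\hat D_j$,
except with probability $2n^2/S$. The total probability of a bad event is at most $6n^4d/S\le1/8$.

(ii) Let $H$ be the squarefree part of $\mu D_r(\mu)$. On an interval free of roots of $H$, the matrix
$P$ has constant rank $r$ and hence constant inertia. So the finite right endpoints of the components
of the closed set $I_{\succeq}(P)$ are roots of $H$. The number of components is therefore
$N_0-N_++N_\infty$. Here $N_0$ counts the roots of $H$ in the set, $N_+$ counts the roots $\xi$ for
which the set contains some $(\xi,\xi+\varepsilon)$, and $N_\infty$ is $1$ if the set is unbounded
above and $0$ otherwise.

The leading coefficients of the $q_j$ give $N_\infty$, and Lemma \ref{hash} gives $N_0$. For $N_+$,
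write $q_j$ as a square times a squarefree polynomial $s_j$. The sign of $q_j$ just to the right of a
root $\xi$ of $H$ is the sign at $\xi$ of
\[
s_j+s_j'\cdot\big(H/\gcd(H,s_j)\big)^2,
\]
which does not vanish there. So Lemma \ref{hash} gives $N_+$ as well. In both calls $l\le2n$ and
$N=O(nd)$, and each errs with probability at most $1/16$.
\end{proof}

For pencils with integer entries, this description also controls the size of the numbers.

\begin{cor}\label{bit}
Let $A,B\in\mathcal S^n$ have integer entries of at most $\tau$ bits. With $\Ot(n^{\gamma+1}\tau)$ bit
operations and error probability at most $1/4$, one can decide whether $I_{\succeq}(A,B)$ is empty
and, if not, isolate its finite endpoints as roots of an integer polynomial.
\end{cor}
\begin{proof}
All determinants and coefficients below have at most $L=\Ot(n\tau)$ bits, where we take $L\ge n$.
Restrict $A,B$ to the indices of a maximal set of independent columns of $\binom AB$. This removes
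their common kernel and preserves $I_{\succeq}(A,B)$. We still write $n$ for the order. The index set
and the characteristic polynomials of $A$ and $B$ are found modulo $O(L)$ small primes with
$\Ot(n^\gamma L)$ bit operations. They give $p$ and $\rank B$, and settle the case $B=0$. If
$I_{\succeq}(A,B)\ne\emptyset$, then $A_0$ in \eqref{defl} is now nonsingular, so $\det(A+\mu B)$ is a
nonzero constant multiple of $\chi$.

Run Theorem \ref{poly}(i) with $r=n$, computing the minors modulo $O(L)$ primes and recovering them by
Chinese remaindering. If the minors are nonzero, only $O(nL)$ primes annihilate one of them or divide a
denominator of the matrix multiplication scheme. Such primes are detected and discarded. Drawing the
primes at random with $O(\log L)$ bits, enough remain with probability at least $7/8$. If too few
remain we answer ``empty'', which is correct when $\det(A+\mu B)\equiv0$. This step costs
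$\Ot(n^\gamma L)$.

By \cite{MSW}, the roots of $D_n$ and their multiplicities can be found to $\kappa$ bits with
$\Ot(n^3+n^2L+n\kappa)$ bit operations. Take $\kappa=\Ot(nL)$ beyond the root separation bound, so that
the real roots are identified. By Lemma \ref{structure}, the set is nonempty if and only if $D_n$ has
degree $\rank B$, all its roots are real, and all $q_j$ are nonnegative at
$\bar\mu=\mu_{\max(p,1)}$. It is then given by \eqref{formula}.

By Liouville's inequality, $q_j(\bar\mu)$ is zero or has modulus at least $2^{-\Ot(nL)}$. So
approximations of $1,\bar\mu,\dots,\bar\mu^n$ with $\Ot(nL)$ bits determine all the signs. They cost
$\Ot(n^2L)$. Cut each of them into $\Ot(n)$ pieces of $L$ bits. Evaluating all $q_j$ then amounts to
one product of integer matrices with dimensions $\Ot(n)$ and $L$-bit entries, at cost
$\Ot(n^\gamma L)$.
\end{proof}

\section{Application for the GTRS}\label{sec4}
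We now return to problem \eqref{gtrs}. We rely on the S-lemma.

\begin{lem}[\cite{PT}]\label{slemma}
Suppose that $g(\bar x)<0$ for some $\bar x$, and let $t\in\R$. Then $\lambda^*\ge t$ if and only if
there is $\mu\ge0$ with $f(x)+\mu g(x)\ge t$ for all $x\in\R^n$.
\end{lem}

The optimal multiplier need not lie in $K$, so we must say how it is returned. A \emph{code} for a
real number $\mu^*$ consists of a squarefree $H$ and polynomials $Q_1,\dots,Q_m$ that are nonzero at
the real roots of $H$, such that $\mu^*$ is the only real root at which all $Q_i$ are positive. All
degrees, and $2^m$, are required to be $O(n)$. By \eqref{count}, a code gives the sign at $\mu^*$ of
any polynomial of degree $O(n)$ deterministically, with $\Ot(n^2)$ operations.

\begin{thm}\label{app}
Let the data of \eqref{gtrs} be arbitrary.
\begin{enumerate}
\item[(i)] With $\Ot(n^\gamma)$ operations, a deterministic algorithm decides whether the problem is
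feasible, whether it is bounded below, whether its infimum is attained, and whether $\lambda^*\ge t$
for a given $t\in K$.
\item[(ii)] If the infimum is attained, a randomized algorithm that never errs returns a minimizer
with an expected number of $\Ot(n^\gamma)$ operations. The minimizer has the form
$z(\mu^*)+\sigma w(\mu^*)$. Here $\mu^*$ is given by a code, $z$ and $w$ are vectors of rational
functions over $K$ of degree $O(n)$, and $\sigma$ is any real root of a given equation of degree at
most two over $K(\mu^*)$.
\end{enumerate}
\end{thm}
\begin{proof}
If $G=\left(\begin{smallmatrix}B&b\\b^T&c\end{smallmatrix}\right)\succeq0$, the feasible set is defined
by the linear system $G\binom x1=0$. Then all questions concern a quadratic function on an affine
space, and Lemmas \ref{tools} and \ref{conseq} answer them. Otherwise $g$ takes a negative value and
Lemma \ref{slemma} applies.

Add a slack variable $s$ and write the constraint as $g(x)+s^2=0$. From now on $f,g,A,B,a,b$ refer to
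this problem in the variable $z=(x,s)$. Then $I=I_{\succeq}(A,B)$ is automatically contained in
$[0,\infty)$. By Lemma \ref{slemma}, $\lambda^*\ge t$ if and only if
\[
\begin{pmatrix}A&a\\a^T&-t\end{pmatrix}+\mu\begin{pmatrix}B&b\\b^T&c\end{pmatrix}\succeq0
\quad\text{for some }\mu\in\R,
\]
and Theorem \ref{main} decides this. For $\mu\in I$, the minimizers of $f+\mu g$ form the set
\[
\mathcal Z(\mu)=\{z:(A+\mu B)z=-(a+\mu b)\},
\]
and $f+\mu g$ is bounded below exactly when this set is nonempty. Lemma \ref{slemma} therefore gives
the usual conditions:
\begin{align}
\lambda^*>-\infty&\iff\mathcal Z(\mu)\ne\emptyset\ \text{for some }\mu\in I,\label{bounded}\\
z\ \text{is optimal}&\iff g(z)=0\ \text{and}\ z\in\mathcal Z(\mu)\ \text{for some }\mu\in I.\label{opt}
\end{align}
Apply Theorem \ref{main} to $A,B$. Note that $B\ne0$ because of the slack variable. If $I=\emptyset$,
the problem is unbounded below. Otherwise let $\mathcal N=\ker A\cap\ker B$ and distinguish three
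cases.

{\bf Case 1} {\em Conclusion (ii) of Theorem \ref{main} is reached, or one of $a,b$ is not orthogonal
to $\mathcal N$.} If $\mathcal Z(\mu)\ne\emptyset$, then $a+\mu b\perp\mathcal N$. So there is at most
one candidate $\mu$ in \eqref{bounded}, and it is a known element of $K$. Test whether it lies in $I$,
and compute $\mathcal Z(\mu)$. This decides boundedness.

If the problem is bounded, take $z\in\mathcal Z(\mu)$ over $K$. If $g(z)=0$, it is optimal. Suppose
that $g(z)>0$, the other sign being symmetric. On the affine space $\mathcal Z(\mu)$, the function $g$
has a direction of negative curvature, a direction of linear decrease, or a minimizer.
Lemmas \ref{tools} and \ref{conseq} find one of these over $K$. Thus we either learn that $g>0$ on
$\mathcal Z(\mu)$, so that the infimum is not attained, or obtain $z_1\in\mathcal Z(\mu)$ with
$g(z_1)\le0$. In the latter event the equation $g(z+\sigma(z_1-z))=0$ has a real root, and every real
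root gives a minimizer.

\smallskip
Outside Case 1, $f$ and $g$ are constant along $\mathcal N$, and we factor $\mathcal N$ out. In the
coordinates of \eqref{defl} this only removes the kernel of $A_0$, so that now $A_0\succ0$. Moreover
\eqref{blocks} holds. Put
\[
z(\mu)=-(A+\mu B)^{-1}(a+\mu b),\qquad\varphi(\mu)=g(z(\mu)).
\]
By \eqref{resolvent} and Lemma \ref{conseq}, the polynomial vector $hz$ costs $\Ot(n^\gamma)$
operations. So do the least common denominator $e$ of the entries of $z$, which divides $h$, and the
polynomial $\psi=e^2\varphi$. Note here that multiplying a polynomial vector of degree $O(n)$ by a
constant matrix is a single matrix product.

In the coordinates of \eqref{blocks}, the equations for $\mathcal Z(\mu)$ consist of a nonsingular
system with matrix $A_0$ and the systems $(\mu-\xi_i)B_iz_i=-(a_i+\mu b_i)$. Hence
$\mathcal Z(\mu)\ne\emptyset$ if and only if $e(\mu)\ne0$, and then
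$\mathcal Z(\mu)=z(\mu)+\ker(A+\mu B)$. Differentiating the equation for $z(\mu)$ gives
$Bz+b=-(A+\mu B)z'$. Wherever $e(\mu)\ne0$, it follows that
\begin{align}
&\varphi'(\mu)=-2z'(\mu)^T(A+\mu B)z'(\mu),\label{mono}\\
&g(z(\mu)+w)=\varphi(\mu)+w^TBw\quad\text{for }w\in\ker(A+\mu B).\label{shift}
\end{align}
On the kernel at $\mu=\xi_i$, the form $w^TBw$ is represented by $B_i$.

To obtain kernel vectors, take $y\in K^r$ and let $w_y(\mu)=h(\mu)(\bar A+\mu\bar B)^{-1}y$, padded by
zeros. Then $w_y(\xi_i)=h'(\xi_i)R_iy$ lies in $\ker(A+\xi_iB)$. Since $R_i\bar BR_i=R_i$,
\begin{equation}\label{curv}
w_y(\xi_i)^TBw_y(\xi_i)=h'(\xi_i)^2\,y^TR_iy.
\end{equation}
In the two remaining cases $\tr R_i\ne0$ for all $i$. Given a code for $\xi_i$, we can find a
coordinate vector $y$ for which $y^TR_iy$ has the sign of $\tr R_i$. To do so, bisect the index set,
applying \eqref{uZ} to $O(\log n)$ diagonal $0$--$1$ matrices $Z$.

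{\bf Case 2} {\em Conclusion (iii) is reached.} Here $I=\{\xi_t\}$, and $(h;-\theta)$ is a code for
$\mu^*=\xi_t$. The problem is bounded exactly when $e(\xi_t)\ne0$, which the code lets us test. Since
$B_t$ is indefinite, \eqref{shift} and \eqref{opt} then show that the infimum is attained. The vector
$y$ from Case 4 of Theorem \ref{main} and the coordinate vector just described give opposite signs in
\eqref{curv}. For one of them, the equation
\begin{equation}\label{sigma}
\varphi(\mu^*)+\sigma^2\,w_y(\mu^*)^TBw_y(\mu^*)=0
\end{equation}
has a real root $\sigma$, and $z(\mu^*)+\sigma w_y(\mu^*)$ is optimal.

{\bf Case 3} {\em Conclusion (iv) is reached.} For $\mu$ in the interior of $I$, the function
$f+\mu g$ is coercive and equals $f$ on the closed feasible set. So the infimum is finite and
attained. This completes the proof of (i).

By \eqref{mono}, $\varphi$ is nonincreasing in the interior of $I$. If $\varphi\equiv0$, then
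\eqref{mono} shows that $z(\mu)$ is a constant vector, and this vector is optimal. So let
$\varphi\not\equiv0$. The roots of $h$ in $I$ are the finite endpoints of $I$. Recall that
$u(\xi_i)B_i\succ0$ for $u=u_{I_r}$, so $u$ is positive at the left endpoint and negative at the right
one. By \eqref{opt} and \eqref{shift}, a point $\mu\in I$ is an optimal multiplier if and only if
\begin{equation}\label{mult}
e(\mu)\ne0,\qquad h(\mu)\psi(\mu)=0,\qquad-u(\mu)\psi(\mu)\ge0.
\end{equation}
Such a point $\mu^*$ exists because the infimum is attained. It is unique: two such points
$\mu'<\mu''$ would satisfy $\varphi(\mu')\le0\le\varphi(\mu'')$, and monotonicity would force
$\varphi\equiv0$.

Let $H$ be the squarefree part of $h\psi$, divided by $e$. Draw the polynomials $q_j$ of
Theorem \ref{poly}(i) for the pencil $A+\mu B$. Apply Lemma \ref{hash} to $H$, the $q_j$ and $-u\psi$.
The resulting set $\Gamma'$ always contains $\mu^*$. By \eqref{mult}, a trial yields
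$\Gamma'=\{\mu^*\}$ with probability at least $3/4$. Repeat until $|\Gamma'|=1$. We then hold a code
for $\mu^*$, with certainty.

If $\psi(\mu^*)=0$, then $z(\mu^*)$ is optimal. Otherwise $\mu^*=\xi_i$ for some $i$, and
$\varphi(\xi_i)$ and $\tr R_i$ have opposite signs. The coordinate vector $y$ found by bisection makes
\eqref{sigma} solvable, and $z(\mu^*)+\sigma w_y(\mu^*)$ is optimal. One more matrix product restores
the original coordinates.
\end{proof}

The exponent is optimal here too. For $B=I_n$, $a=b=0$ and $c=-1$, we have $\lambda^*\ge0$ if and only
if $A\succeq0$, and the proof of Theorem \ref{lower} applies to this test.

\section{Conclusion and remarks}
We have shown that the exact determination of $I_{\succeq}(A,B)$ has arithmetic complexity
$n^{\omega+o(1)}$, with matching upper and lower bounds on the exponent. The eigenvalue problem and
the SDC test of \cite{NN} are replaced by linear algebra over the field of the data. The same exponent
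holds for the GTRS in all its cases and, with randomization, for matrix polynomials of fixed degree.

Complex Hermitian pencils are covered through their real form of order $2n$. Theorem \ref{main} also
decides whether some combination $\alpha A+\beta B$ is positive definite, the problem treated
iteratively in \cite{GHT}. Indeed, this holds exactly when $I_{\succ}(A,B)$ or $I_{\succ}(-A,B)$ is
nonempty.

Our algorithms are meant for exact arithmetic, and we make no claim about their stability in floating
point. The bit bound is proved only for the algorithm of Corollary \ref{bit}. We do not know whether
Theorem \ref{poly} and part (ii) of Theorem \ref{app} can be made deterministic at the same cost.

\end{document}
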